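# A Block Coordinate Descent Proximal Method Forgets Outliers When the Vector Field Grows Fast Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block coordinate descent proximal method (BCD-prox) estimates the states and parameters of an ODE by minimizing sums of squares, and it uses the data only as a starting point. We ask whether it forgets gross outliers. The answer depends on the growth exponent $q$ of the vector field. For a class of coupled systems with $q>2$, observed at $N$ times, the method stays consistent with $o(N^\gamma/\log N)$ adversarial interior outliers of any polynomial size, where $\gamma=(q-2)/(q-1)$. The exponent is sharp: $O(N^\gamma)$ outliers can steer the output to any prescribed identifiable solution. The tolerated number is polylogarithmic for $q=2$ and bounded for $q<2$. Nonlinear least squares fails with a single outlier.

## 1. Introduction

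Measurements of dynamical systems often contain a few grossly wrong values, and estimators built on a quadratic loss are expected to follow them. BCD-prox, introduced by Raziperchikolaei and Bhat [1], uses only quadratic losses. However, it penalizes the distance to the previous iterate rather than to the data, so it is free to leave the observations behind. Its authors describe it as distribution-free and test it with Gaussian and Laplace noise. We ask how much of an outlier it retains.

We show that BCD-prox rejects outliers with no clipping, trimming or change of loss, provided the vector field is sufficiently nonlinear. We also find how many it can reject. This number is governed by the field far from the true trajectory. Two models with the same solutions near that trajectory can have very different tolerances.

The existing theory of BCD-prox concerns optimization. The analysis in [1] applies results of Xu and Yin [2], and Li and Yuan [3] prove convergence of a related proximal ADMM. Gradient descent on the dynamical mismatch, started at the data, is also used for noise reduction and data assimilation [4, 5]. We know of no result for these methods that allows gross outliers.

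Statistical guarantees are known for profiling, smoothing and integral estimators [6, 7, 8], with uncontaminated observations. Robust methods for dynamical systems change the loss or trim the data [9, 10, 11]. Such methods can tolerate more outliers than BCD-prox does. Our subject is the robustness that the quadratic iteration already has.

The closest mathematical work concerns the equation $\partial_su=\Delta u-|u|^{\pi-1}u$. In one space dimension, Brezis and Friedman [12] showed that an initial point mass disappears instantly when $\pi\ge3$. Baras and Pierre [13] characterized removable sets by capacity; see also [14]. We take the mechanism and the test-function method from this literature. Its theorems do not apply here, because BCD-prox is a discrete system with moving parameters, nonconvex steps and no comparison principle, and outliers live at the scale of the grid. Our main tool is a discrete entropy inequality that holds at every amplitude.

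Section 2 states the problem. Section 3 compares BCD-prox with least squares and explains the exponent. Section 4 proves the results, and Section 5 gives examples and limitations.

## 2. Problem and Assumptions

Let $\Theta\subset\mathbb R^p$ be compact. Assume that $f(x,\theta)\in\mathbb R^d$ and its $x$-derivative $Df$ are continuous on $\mathbb R^d\times\Theta$. Call $(x^*,\theta^*)$ an *identifiable pair* if $x^*$ solves $\dot x=f(x,\theta)$ on $[0,1]$ for $\theta=\theta^*$ and for no other $\theta\in\Theta$. For such a pair, with $h=1/N$ and $t_i=ih$, we observe
$$y_i=x^*(t_i)+z_i+o_i,\qquad 0\le i\le N .$$

The noise $z_0,z_1,\dots$ is i.i.d. and centered, with all moments finite. The nonzero $o_i$ are the *outliers*, and they may depend on the noise. Unless stated otherwise, they occur at times in $[\delta,1-\delta]$ and satisfy $M:=\max|o_i|\le N^A$, for arbitrary fixed $\delta>0$ and $A$. We write $Y,Z,O$ for the corresponding sequences.

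Fix $\lambda>0$ and let
$$E(X,\theta)=\sum_{i<N}|x_{i+1}-x_i-hf(x_i,\theta)|^2 .$$
Starting from $X^0=Y$, BCD-prox computes
$$\theta^n\in\operatorname*{argmin}_{\theta\in\Theta}E(X^{n-1},\theta),\qquad X^n\in\operatorname*{argmin}_X\Big\{E(X,\theta^n)+\lambda\sum_i|x_i-x_i^{n-1}|^2\Big\}.$$
This is the Euler version of Algorithm 1 in [1], with one change: the parameter step is restricted to $\Theta$. Our results hold for every choice of minimizers. Define
$$\operatorname{err}(x^*,\theta^*)=\limsup_{n\to\infty}\Big(\max_i|x_i^n-x^*(t_i)|+|\theta^n-\theta^*|\Big).$$
The outliers are *forgotten* if this tends to $0$ as $N\to\infty$.

We use two hypotheses, both uniform in $\theta$.

**(G$_q$), $q\ge1$.** $|f|\le C(1+|x|)^q$ and $|Df|\le C(1+|x|)^{q-1}$.

**(S$_q$), $q\ge2$.** The coordinates split into blocks $x^{(l)}$, and $f=g+f_0$, where
$$g^{(l)}(x,\theta)=a_l(\theta)\,|x^{(l)}|^{q-1}x^{(l)},\qquad |Df_0|\le C(1+|x|)^{q-2},$$
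and the $a_l$ are continuous and positive. The off-diagonal blocks of $Df_0$ are also bounded by $C(1+|x|)^{(q-1)/2}$, which is automatic if $q\le3$.

Hypothesis (S$_q$) implies (G$_q$). The coupling $f_0$ need not be monotone or a gradient. Dissipative models, whose leading term has the opposite sign, are treated in Section 5.

With $\gamma=(q-2)/(q-1)$, Theorems 1 and 2 give the following numbers of outliers.

| Growth | Always forgotten, under (S$_q$) | Enough to dictate the output, under (G$_q$) |
|---|---|---|
| $1\le q<2$ | (not applicable) | $O(1)$ |
| $q=2$ | $o(\sqrt{\log N})$ | $O(\log N)$ |
| $q>2$ | $o(N^\gamma/\log N)$, or $o(N^\gamma)$ if $M=O(N^{1/(q-1)})$ | $O(N^\gamma)$, with $M=O(N^{1/(q-1)})$ |

## 3. Conceptual Comparison with Least Squares

Nonlinear least squares minimizes $\sum_i|y_i-x(t_i)|^2$ over solutions $x$ of the model. One outlier makes it inconsistent. To see this, take a solution $x'$ with $x'(1/2)\ne x^*(1/2)$. Near time $1/2$, place an outlier of size $M\gg N$ in the direction $x'(1/2)-x^*(1/2)$. Every trajectory uniformly close to $x^*$ then has a loss exceeding that of $x'$ by at least $cM-O(N)>0$.

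The following heuristic explains why BCD-prox behaves differently. Put
$$\tau=h^2/\lambda,\qquad s_n=n\tau .$$
The state update is an implicit step of length $\tau$ for the gradient flow of $\frac12\int|\dot x-f|^2dt$. For $d=1$ this flow is
$$\partial_sx=\partial_t^2x-ff'(x).$$
This is a heat equation with absorption of order $2q-1$, and the Brezis–Friedman condition $2q-1\ge3$ reads $q\ge2$.

On the grid, absorption dominates diffusion above the height $N^{1/(q-1)}$. A surviving spike therefore has mass about $hN^{1/(q-1)}=N^{-\gamma}$, and about $N^\gamma$ spikes are needed to move the trajectory. The proofs do not use this heuristic.

## 4. Convergence

### 4.1 Notation and a one-step bound

Write $(\nabla u)_i=(u_{i+1}-u_i)/h$ for $i<N$, and $\langle u,v\rangle=h\sum u_i\cdot v_i$. The associated norms are $\|\cdot\|_r$, with $\|\cdot\|=\|\cdot\|_2$. The adjoint of $\nabla$ is $(\nabla^*u)_i=(u_{i-1}-u_i)/h$, with $u_{-1}=u_N=0$. We also use the weak norm
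$$[u]=\max_j\Big|h\sum_{i\le j}u_i\Big| .$$
Constants never depend on $N$ or $n$. On any window of fixed length we have Agmon's inequality, $\|u\|_\infty^2\le C\|u\|(\|u\|+\|\nabla u\|)$.

Let $r^n=\nabla X^n-f(X^n,\theta^n)$, with $r_N^n=0$. The optimality condition for $X^n$ is
$$\tau^{-1}(X^n-X^{n-1})=-\nabla^*r^n+Df^\top r^n. \tag{1}$$
With $P=(I+\tau\nabla^*\nabla)^{-1}$ and $S^n=\nabla^*f(X^n,\theta^n)+Df^\top r^n$, it gives
$$X^n=P^nX^0+\tau\sum_{j=1}^nP^{n-j+1}S^j. \tag{2}$$

Extend sequences by reflection about $-\frac12$ and $N+\frac12$, evenly for states and oddly for differences. Then $P$ is convolution with a two-sided geometric law. Its $n$th convolution power is symmetric and unimodal, with variance $2n/\lambda$ and maximum $O(n^{-1/2})$. Its total variation is therefore $O(n^{-1/2})$ as well. For $s=s_n\in(0,1]$, Hölder's inequality and summation by parts give
$$\|P^nu\|_\infty\le Cs^{-1/(2r)}\|u\|_r,\qquad \|P^nu\|_\infty\le Cs^{-1/2}[u],\qquad [P^nu]\le2[u]. \tag{3}$$
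In every shift-invariant norm on the extension, $P^n$ is a contraction, and
$$\nabla P^n\text{ and }P^n\nabla^*\text{ have norm at most }Cs^{-1/2}. \tag{4}$$
Also, $\|P^nx-x\|_\infty\le C\sqrt s$ for a fixed Lipschitz function $x$.

We work on an event of probability one on which the following hold.

- $\sup_N\|Z\|_r<\infty$ for every finite $r$, and $[Z]\to0$.
- For each $c>0$ and all large $N$, the average of $|z_i|$ over every window of at least $N^c$ sites in $[0,N]$ is at most $1+\mathbb E|z_0|$.

The first item is the strong law. The second follows from Rosenthal's inequality and Borel–Cantelli.

The state problem is nonconvex, so we first show that its minimizers cannot jump far. The proof uses Widman's hole-filling device [15].

**Lemma 1.** *There are $\kappa\in(0,1)$ and $C$ such that*
$$1+|x_i^n|^2\le C\sum_j\kappa^{|i-j|}(1+|x_j^{n-1}|^2).$$
*In particular, $1+\|X^n\|_\infty\le C(1+\|X^{n-1}\|_\infty)$.*

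*Proof.* Write $X=X^n$ and $F(x)=x+hf(x,\theta^n)$. Put $\rho_0=0$, $\rho_j=x_j-F(x_{j-1})$ and $e_j=|x_j|^2+|\rho_j|^2$, with $e_j=0$ off the grid.

Replace $x_j$ by $0$ for $|j-i|\le L$. The affected residuals become $\rho_{i-L}-x_{i-L}$ at the left cut, $x_{i+L+1}-F(0)$ at the right cut, and $-F(0)$ in between. Minimality of $X$ gives
$$\sum_{|j-i|\le L}e_j\le C_0\Big(e_{i-L}+e_{i+L+1}+\sum_{|j-i|\le L}(1+|x_j^{n-1}|^2)\Big).$$
Multiply by $\kappa^L$ and sum over $L\ge0$. With $T=\sum_j\kappa^{|i-j|}e_j$, we obtain
$$\frac T{1-\kappa}\le\frac{C_0T}\kappa+\frac{C_0}{1-\kappa}\sum_j\kappa^{|i-j|}(1+|x_j^{n-1}|^2).$$
Choose $\kappa$ with $1/(1-\kappa)\ge2C_0/\kappa$. ∎

### 4.2 Bounded iterates

Each iterate depends only on the previous state, so the next lemma can be applied from any iteration onward. It needs no growth hypothesis.

**Lemma 2.** *Let $(x^*,\theta^*)$ be identifiable and let $R,\varepsilon>0$. There is $\vartheta>0$ such that, for all large $N$, the conditions $\|X^0\|_\infty\le R$ and $[X^0-x^*]\le\vartheta$ imply that $X^n$ converges and $\operatorname{err}(x^*,\theta^*)\le\varepsilon$.*

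*Proof.* Put $u^n=X^n-x^*$.

*Short-time bound.* Suppose that $s_n\le1$ and $\|X^j\|_\infty\le R+1$ for $j<n$. By Lemma 1, $X^n$ is bounded too. For $j\le n$, the sequence $\beta=f(X^j,\theta^j)-\nabla x^*$ is bounded and has variation at most $C(1+\|\nabla u^j\|)$. Test (1) with $u^j$, use $r^j=\nabla u^j-\beta$, and sum $\langle\beta,\nabla u^j\rangle$ by parts. This gives
$$\tau^{-1}(\|u^j\|^2-\|u^{j-1}\|^2)+\|\nabla u^j\|^2\le C\|u^j\|_\infty. \tag{5}$$
Hence $\sum_{j\le n}\tau\|r^j\|^2\le C$. By (2)–(4),
$$\|X^n-P^nX^0\|_\infty\le C\sum_{j\le n}\tau\big(s_{n-j+1}^{-1/2}+s_{n-j+1}^{-1/4}\|r^j\|\big)\le Cs_n^{1/4}.$$
The induction closes for $s_n$ below a positive constant. In that range,
$$\|u^n\|_\infty\le C(s_n^{1/4}+\vartheta s_n^{-1/2}).$$

*Small residual.* At $n_1=\lceil\vartheta/\tau\rceil$ we have $\|u^{n_1}\|_\infty\le C\vartheta^{1/4}$. Sum (5) over $j>n_1$ with $s_j\le\vartheta^{1/4}$. We find an index $n_2$ with
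$$\|u^{n_2}\|_\infty+\|\nabla u^{n_2}\|^2\le C\vartheta^{1/16}.$$
So, for large $N$,
$$\varrho_{n_2}:=\|\nabla X^{n_2}-f(X^{n_2},\theta^*)\|\le C\zeta,\qquad \zeta=\vartheta^{1/32}.$$

*Finite length.* We use the Łojasiewicz length argument, as in [2]. For $n>n_2$, put $\varrho_n=\|r^n\|$ and $d_n=\|X^n-X^{n-1}\|$. The two minimizations give $\varrho_n^2+d_n^2/\tau\le\varrho_{n-1}^2$.

Suppose that $\|u^{n-1}\|_\infty\le1$, so that $X^n$ is bounded. Equation (1) is the backward recursion
$$r_{i-1}^n=(I+hDf^\top)r_i^n-h(x_i^n-x_i^{n-1})/\tau,\qquad r_N^n=0 .$$
It gives $\varrho_n\le Cd_n/\tau$. With $\Delta=\varrho_{n-1}-\varrho_n$, we get
$$d_n^2\le\tau\Delta(\Delta+2\varrho_n)\le\tau\Delta^2+C\Delta d_n ,$$
and so $d_n\le C\Delta$. Summing gives $\|u^n\|\le C\zeta$. Since $\|\nabla u^n\|\le C$, Agmon's inequality gives $\|u^n\|_\infty\le C\zeta^{1/2}$. For small $\vartheta$ this closes the induction, and $\sum d_n<\infty$.

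Finally, summing $r_i^n$ over initial segments of the grid gives
$$\sup_t\Big|x^*(t)-x^*(0)-\int_0^tf(x^*,\theta^n)\Big|\le C\zeta^{1/2}.$$
By compactness and identifiability, $\theta^n$ is close to $\theta^*$ when $\vartheta$ is small. ∎

### 4.3 Absorption of outliers

Assume (S$_q$) throughout this subsection. Constants may depend on $\delta$, $A$ and the noise realization.

We use two entropies. For $k=1$, let $v^n=P^nZ$. For $k=q$, let $v^n=0$. In both cases put $w^n=X^n-x^*-v^n$ and $m=2q+k-2$, and define
$$\hat\psi(\sigma)=\sigma(1+\sigma)^{k-2},\qquad \eta(w)=\sum_l\int_0^{|w^{(l)}|}\hat\psi(\sigma)\,d\sigma .$$
The function $\eta$ is convex. Let $\psi$ be its gradient, and write
$$W_i=1+|w_i|,\qquad \bar W_i=\max(W_i,W_{i+1}),\qquad Q=\nabla w\cdot\nabla\psi(w).$$

In a block of norm $\sigma$, the Hessian of $\eta$ has eigenvalues in $[(1+\sigma)^{-2},1]$ if $k=1$. They are comparable to $(1+\sigma)^{q-2}$ if $k=q$. Averaging the Hessian along $[w_i,w_{i+1}]$ gives $|\nabla\psi|^2\le C\bar W^{k-1}Q$ and
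$$\begin{aligned}k=1:&\quad |\nabla w|^2\le\bar W^2Q,\qquad |\nabla\log(1+|w^{(l)}|)|^2\le Q;\\ k=q:&\quad (1+|w_i^{(l)}|+|w_{i+1}^{(l)}|)^{q-2}|\nabla w_i^{(l)}|^2\le CQ_i .\end{aligned} \tag{6}$$

A *weight* is a bounded positive array $\phi_i^n$ whose values at neighboring sites are comparable, together with numbers $\Gamma_i^n\ge0$ that are bounded at $i=0$ and $i=N-1$. With $\phi=\phi^{n-1}$ and $\Gamma=\Gamma^n$, we require
$$|\nabla\phi|\le\Gamma\phi,\qquad \phi_{i+1}-2\phi_i+\phi_{i-1}\le h^2\Gamma_i^2\phi_i\ \ (0<i<N),\qquad \phi^n-\phi\le\tau\Gamma^2\phi .$$
Set
$$H_n=\langle\phi^n,\eta(w^n)\rangle,\quad I_n=\langle\phi^{n-1},Q^n\rangle,\quad V_n=1+\|v^n\|_\infty,\quad U_n=1+|w_0^n|+|w_N^n| .$$

**Lemma 3.** *For every weight, and whatever the value of $\theta^n\in\Theta$,*
$$\frac{H_n-H_{n-1}}\tau+cI_n\le C\Big(\langle\phi,\Gamma^{m/(q-1)}\rangle+V_n^C\big(1+\|\nabla v^n\|_\infty^{m/q}\big)+(1+hU_n^{q-1})U_n^{q+k-1}\Big).$$

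*Proof.* Drop the index $n$. Write $f(X)-\nabla x^*=g(w)+b$ and $Df(X)=Dg(w)+B$. By (S$_q$),
$$|b|\le CV^qW^{q-1},\qquad |B|\le CV^qW^{q-2},$$
and the off-diagonal blocks of $B$ are at most $CV^qW^{(q-1)/2}$. Subtracting the equation for $v$ from (1) gives, for every $\xi$,
$$\tau^{-1}\langle w-w^{n-1},\xi\rangle+\langle\nabla w-g-b,\ \nabla\xi-Dg\,\xi-B\xi\rangle=\langle\nabla v,Df\,\xi\rangle .$$
Take $\xi=\phi\psi(w)$, so that $\nabla\xi_i=\phi_i\nabla\psi_i+\psi_{i+1}\nabla\phi_i$. By convexity, the first term is at least $(H_n-H_{n-1})/\tau-\langle\phi\Gamma^2,\eta\rangle$.

*The leading term.* Consider one block, with values $u,u'$ at adjacent sites and norms $\sigma,\sigma'$. Put $\hat g(\sigma)=a_l\sigma^q$. The functions $\hat g$, $\hat\psi$ and $\hat g'\hat\psi$ are nonnegative and increasing. Therefore
$$\begin{aligned}&g(u)\cdot(\psi(u')-\psi(u))+Dg(u)\psi(u)\cdot(u'-u)\\ &\quad\le\hat g(\sigma)\big(\hat\psi(\sigma')-\hat\psi(\sigma)\big)+\hat g'(\sigma)\hat\psi(\sigma)(\sigma'-\sigma)\le\int_\sigma^{\sigma'}(\hat g\hat\psi)' .\end{aligned}$$
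Also $g\cdot Dg\,\psi\ge cW^m-C$. Hence, at every amplitude,
$$(\nabla w-g)\cdot(\nabla\psi-Dg\,\psi)\ge Q+cW^m-C-\nabla(g\cdot\psi). \tag{7}$$
Multiply by $\phi$ and sum by parts. The last term costs at most $C\langle\phi\Gamma,\bar W^{q+k-1}\rangle+CU^{q+k-1}$.

*Terms containing $\nabla\phi$.* Convexity gives $0\le\psi_{i+1}\cdot\nabla w_i-\nabla\eta_i\le hQ_i$. Thus
$$\phi_iQ_i+\nabla\phi_i\,\psi_{i+1}\cdot\nabla w_i\ge\min(\phi_i,\phi_{i+1})Q_i+\nabla\phi_i\nabla\eta_i .$$
Summation by parts gives $\langle\nabla\phi,\nabla\eta\rangle\ge-\langle\phi\Gamma^2,\eta\rangle-CU^k$. The other term containing $\nabla\phi$ satisfies
$$|\nabla\phi_i\,(g+b)_i\cdot\psi_{i+1}|\le C\phi_i\Gamma_i\big(\bar W_i^{q+k-1}+V^q\bar W_i^{q+k-2}\big).$$

*Remaining terms.* For each $\epsilon>0$, each of
$$|b\cdot\nabla\psi|,\qquad |b\cdot(Dg+B)\psi|,\qquad |g\cdot B\psi|,\qquad |\nabla w\cdot B\psi|$$
is at most $\epsilon Q+C_\epsilon V^{2q}\bar W^{m-1}$. The first three bounds follow directly from the estimates above. For the fourth we use (6). If $k=1$, the resulting power of $\bar W$ is $2+2(q-2)=m-1$. If $k=q$, the diagonal blocks give the power $3q-4$ and the off-diagonal blocks give $3q-3=m-1$. Finally, $|\nabla v\cdot Df\,\psi|\le CV^q|\nabla v|W^{m-q}$.

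By Young's inequality, each of
$$\Gamma^2\bar W^k,\quad \Gamma\bar W^{q+k-1},\quad \Gamma V^q\bar W^{q+k-2},\quad V^{2q}\bar W^{m-1},\quad V^q|\nabla v|W^{m-q}$$
is at most $\epsilon\bar W^m+C_\epsilon\big(\Gamma^{m/(q-1)}+V^C(1+|\nabla v|^{m/q})\big)$. The term $cW^m$ in (7) absorbs the contributions $\epsilon\bar W^m$ at every site except $N$, which leaves $ChU^m$. Since $m=(q-1)+(q+k-1)$, the lemma follows. ∎

The boundary term in Lemma 3 must be controlled separately.

**Lemma 4.** *Let $\hat U_n=1+|x_0^n|+|x_N^n|$. There is $s_*\in(0,1]$ such that, for large $N$,*
$$\max_{s_n\le s_*}h\hat U_n^q\le C,\qquad \sum_{0<s_n\le s_*}\tau\hat U_n^{2q}\le C .$$

*Proof.* Take $k=q$, so that $U_n$ and $\hat U_n$ are comparable. Put $\rho_i=h^2+\operatorname{dist}(t_i,[\delta,1-\delta])^2$, and use the weight $\phi_i=\rho_i^J$ with $\Gamma_i=C\rho_i^{-1/2}$. For a large fixed $J$, both $\phi\Gamma^{m/(q-1)}$ and $H_0$ are bounded, the latter because $M\le N^A$.

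We have $\phi_i\le C(1+|i-j|)^{2J}\phi_j$. Lemma 1 and Jensen's inequality therefore give $1+H_n\le C(1+H_{n-1})$.

Suppose that $H_j\le H_0+1$ for $j<n$. Then $H_j\le C$ for $j\le n$. The weight is bounded below on the two end windows of length $\delta/2$, so $hU_j^q\le C$. Apply Agmon's inequality on these windows to $(1+|w^{(l)}|)^{q/2}$. By (6), this gives $U_j^{2q}\le C(1+I_j)$. Lemma 3 becomes
$$\tau^{-1}(H_j-H_{j-1})+cI_j\le C(1+I_j)^{1-1/(2q)}\le\tfrac c2I_j+C .$$
Summation gives $H_n+\frac c2\sum_{j\le n}\tau I_j\le H_0+Cs_n$. This closes the induction for small $s_n$ and proves both claims. ∎

We can now state the first main result.

**Theorem 1.** *Assume (S$_q$). Almost surely, the outliers are forgotten in each of the following cases.*

*(a) $q>2$, and the outlier times are covered by intervals of lengths $\ell_j\ge h$ with*
$$\sum_j\ell_j^{\gamma}\log\big(2+M\ell_j^{1/(q-1)}\big)\to0 .$$

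*(b) $q=2$, and there are $o(\sqrt{\log N})$ outliers.*

Taking $\ell_j=h$ in (a) gives the entries of the table. Case (a) also covers a single burst of $N/(\log N)^{2/\gamma}$ consecutive outliers.

*Proof.* Take $k=1$, and put $\mu=m/(q-1)=3-\gamma$.

*Step 1: a weight of small cost.* We construct a weight with
$$\langle\phi^0,|O|\rangle+\sum_{0<s_n\le1}\tau\langle\phi^{n-1},(\Gamma^n)^\mu\rangle\to0,\qquad \phi^n\ge c\ \text{ for }\sigma_N\le s_n\le1, \tag{8}$$
where $\sigma_N\to0$. If there are no outliers, take $\phi=1$.

Otherwise, for each interval or outlier we give smooth functions $\Phi_j(t,s)$ and $G_j(t,s)$ with
$$|\partial_t\Phi_j|\le G_j\Phi_j,\qquad |\partial_t^2\Phi_j|+|\partial_s\Phi_j|\le G_j^2\Phi_j .$$
Both will vary by a bounded factor on cells of size $h\times\tau$. Set $\phi_i^n=\min_j\Phi_j(t_i,s_n)$.

Each difference in the definition of a weight is bounded by the corresponding difference of a $\Phi_j$ that attains the minimum at $(i,n-1)$ or $(i+1,n-1)$. For such $j$, the function $\Phi_j$ is comparable to $\phi$ on the cell. We may thus take $\Gamma_i^n$ to be a constant times the largest of these $G_j$. The sum in (8) is then at most $C\sum_j\iint\Phi_jG_j^\mu\,dt\,ds$.

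In case (a), consider an interval of length $\ell$ and center $t_c$, which we may take in $[\delta,1-\delta]$. Put $M_\ell=M\ell^{1/(q-1)}$ and
$$\Psi=M_\ell\exp\Big(-\sqrt{1+(t-t_c)^2/\ell^2}-s/\ell^2\Big),\qquad \Phi=\frac1{1+\Psi},\qquad G=\frac C\ell\Big(\frac\Psi{1+\Psi}\Big)^{1/2}.$$
Since $\mu\ge2$, integrating first in $s$ gives
$$\iint\Phi G^\mu\le C\ell^{-\mu}\iint\frac{\Psi}{(1+\Psi)^2}\le C\ell^{3-\mu}\log(2+M_\ell).$$
The interval contributes at most $C\ell M/M_\ell=C\ell^\gamma$ to $\langle\phi^0,|O|\rangle$. Moreover, $\Phi\ge1/2$ for $s\ge\ell^2\log(2+M_\ell)$. Finally, $G$ is bounded near $t=0,1$ because $\log(2+M_\ell)=o(\ell^{-\gamma})$. This proves (8) in case (a).

In case (b), consider an outlier at $t_c$. Fix $J\ge\max(A,2)$ and put
$$\rho=h^2+s+(t-t_c)^2,\qquad \Phi=\Big(\frac{\log(1+\rho/h)}{\log N}\Big)^J,\qquad G^2=\frac C{\rho\log(e+\rho/h)} .$$
The derivative bounds follow from $(\rho+h)\log(1+\rho/h)\asymp\rho\log(e+\rho/h)$. Here $\mu=3$, and
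$$\iint\Phi G^3\le C\int_{h^2}^3\frac{\Phi}{\log^{3/2}(e+\rho/h)}\,\frac{d\rho}\rho\le\frac C{\sqrt{\log N}} .$$
At the outlier, $\Phi(t_c,0)\le h^J$, so it contributes at most $h$ to $\langle\phi^0,|O|\rangle$. Also, $\Phi\ge2^{-J}$ for $s\ge\sqrt h$, and $G$ is bounded near the ends. This proves (8) in case (b).

*Step 2: a bounded iterate near the truth.* By (3), (4) and the moment bounds, for every $\epsilon>0$,
$$V_n\le C_\epsilon s_n^{-\epsilon},\qquad \|\nabla v^n\|_\infty\le C_\epsilon s_n^{-1/2-\epsilon}.$$
Both quantities are bounded when $s_n\ge[Z]$. Since $m/q<2$,
$$\sum_{0<s_n\le s}\tau V_n^C\big(1+\|\nabla v^n\|_\infty^{m/q}\big)\le Cs+o(1).$$

Next, $U_n\le C(\hat U_n+V_n)$ and $hV_n^q\le C$. For $s\le s_*$, Lemma 4 and Cauchy–Schwarz give $hU_n^{q-1}\le C$ and $\sum_{0<s_n\le s}\tau U_n^q\le C\sqrt s$. Also, $w^0=O$ and $\eta(w)\le C|w|$. Summing Lemma 3 and using (8), we obtain
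$$\max_{s_n\le s}H_n+\sum_{0<s_n\le s}\tau I_n\le C\sqrt s+o(1),$$
where the $o(1)$ term does not depend on $s$.

Let $s=s(N)\to0$ so slowly that this term is at most $\sqrt s$ and $s\ge\max(2\sigma_N,8\tau,[Z])$. Then some $n$ with $s/2\le s_{n-1}<s_n\le s$ satisfies
$$H_n\le Cs^{1/2},\qquad I_n\le Cs^{-1/2}.$$
At this iteration the weight is bounded below. For $\Lambda=\log(1+|w^{(l)}|)$ we have $\Lambda^2\le C\eta$ and, by (6), $|\nabla\Lambda|^2\le Q$. Agmon's inequality gives
$$\|\Lambda\|_\infty^2\le C\big(H_n+\sqrt{H_nI_n}\big)\le C .$$
So $w^n$ is bounded, and hence $\|w^n\|^2\le CH_n\to0$. By (3), $\|v^n\|_\infty\le C\sqrt s\to0$. Thus $X^n$ is bounded and $[X^n-x^*]\to0$. Lemma 2 completes the proof. ∎

### 4.4 Sharpness

In the other direction, we place many moderate spikes whose local averages imitate another solution. These spikes diffuse before absorption can act on them. The estimate is a discrete version of the weighted-norm method for singular initial data [16]. Put
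$$K_q=\begin{cases}1,&1\le q<2,\\ \log N,&q=2,\\ N^\gamma,&q>2.\end{cases}$$

**Theorem 2.** *Assume (G$_q$). Let $(x^\dagger,\theta^\dagger)$ be any identifiable pair and let $\varepsilon>0$. There are constants $\delta>0$ and $C$ with the following property. Almost surely, for all large $N$, there are at most $CK_q$ outliers in $[\delta,1-\delta]$, each of size at most $CN/K_q$, for which $\operatorname{err}(x^\dagger,\theta^\dagger)\le\varepsilon$.*

*Proof.* Let $L=\lceil N/(C_0K_q)\rceil$ and $\ell=Lh$. We choose $C_0$ and $\delta$ at the end, and no other constant depends on them.

Split the grid into runs of $L$ sites. In each full run contained in $[\delta,1-\delta]$, put at the first site the outlier $\sum_{i\in\text{run}}(x^\dagger-x^*)(t_i)$. These outliers have the stated number and size, and
$$[Y-x^\dagger]\le C(\delta+\ell)+[Z].$$

Let $\|u\|_*$ be the largest average of $|u_i|$ over $L$ consecutive sites of the reflected extension. Then $\|Y\|_*\le C$ for large $N$. Define
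$$\alpha_j=1+\|X^j\|_*+\sqrt{s_j}\,\|\nabla X^j\|_*,\qquad \nu_j=1+\|X^j\|_\infty .$$
Since $\|u\|_\infty\le\|u\|_*+\ell\|\nabla u\|_*$, we have $\nu_j\le\alpha_j\ell/\sqrt{s_j}$ when $0<s_j\le\ell^2$. Hypothesis (G$_q$) then gives
$$\|S^j\|_*\le C\Big(\nu_j^{q-1}\|\nabla X^j\|_*+\nu_j^q/\ell+\nu_j^{2q-2}\alpha_j\Big)\le C\alpha_j\frac{\epsilon_j+\epsilon_j^2}{s_j},\qquad \epsilon_j=\nu_j^{q-1}\sqrt{s_j}.$$
The term $\nu_j^q/\ell$ comes from the two endpoint values of $\nabla^*f$.

Put $\omega=\ell^{q-1}\sum_{0<s_j\le\ell^2}\tau s_j^{-q/2}$. This is $O(\ell)$ for $q<2$, $O(\ell\log N)$ for $q=2$, and $O(\ell^{q-1}N^{q-2})$ for $q>2$. In each case a large $C_0$ makes $\omega$ as small as we wish.

By (4), there is $C_1$ with $1+\|P^nY\|_*+\sqrt{s_n}\|\nabla P^nY\|_*\le C_1$. We show by induction that $\alpha_n\le2C_1$ for $0<s_n\le\ell^2$.

Suppose this holds before step $n$. Lemma 1, together with $\nu_0\le CL$, gives $\nu_j\le C\ell/\sqrt{s_j}$ for all $1\le j\le n$. Consequently,
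$$\max_{j\le n}\epsilon_j+\sum_{j\le n}\tau\epsilon_j/s_j\le C\omega .$$
For small $\omega$, equations (2) and (4) give
$$\|X^n-P^nY\|_*+\sqrt{s_n}\,\|\nabla(X^n-P^nY)\|_*\le C\max_{j\le n}\alpha_j\sum_{j\le n}\tau\sqrt{\frac{s_n}{s_{n-j+1}}}\,\frac{\epsilon_j}{s_j}\le C\omega\max_{j\le n}\alpha_j .$$
For the last inequality, use the sum bound when $j\le n/2$ and the maximum bound when $j>n/2$. Taking $C\omega\le1/2$ closes the induction.

At $n=\lfloor\ell^2/\tau\rfloor$ we now have $\|X^n\|_\infty\le4C_1$. Moreover, by (3),
$$[X^n-x^\dagger]\le C\|X^n-P^nY\|_*+2[Y-x^\dagger]+C\ell\le C(\omega+\delta+\ell)+2[Z].$$
Choose $C_0$ large and $\delta$ small, and apply Lemma 2 to $(x^\dagger,\theta^\dagger)$ with $R=4C_1$. ∎

## 5. Examples

We give analytical examples and report no numerical experiments.

**Dissipative models.** If $-f$ satisfies (S$_q$), run BCD-prox on the time-reversed series. This amounts to using implicit Euler in $E$, and Theorem 1 applies.

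With $q=3$, this covers networks $\dot x_l=-a_lx_l^3+(\text{any quadratic polynomial in }x)$. Using blocks of size two, it also covers linearly coupled Stuart–Landau oscillators with real cubic coefficient. Their tolerance is $\sqrt N$ outliers, up to a logarithm. With $q=2$, it covers logistic populations with linear migration, where the crowding term is written $-a_l|x_l|x_l$.

The sign matters for our proof. Explicit Euler for $\dot x=-x^3$ has the spurious orbit $x_i=(-1)^i\sqrt{2/h}$, on which $E=0$ and nothing is absorbed.

**Any model, after a change far from the trajectory.** Let $\chi$ be a smooth, compactly supported cutoff that equals $1$ on a large ball containing $x^*$. For any $f$ and any $q\ge1$, define
$$\tilde f=\chi f+(1-\chi)|x|^{q-1}x .$$
This field has the same solutions as $f$ inside the ball. It satisfies (G$_q$), and it satisfies (S$_q$) when $q\ge2$. With $q=1$, a bounded number of outliers dictates the output. With $q$ large, forward Euler BCD-prox forgets $N^{1-\epsilon}$ outliers, for any prescribed $\epsilon>0$.

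The four benchmark systems of [1] do not themselves satisfy (S$_q$) in either time direction. Theorem 2 applies to them as they stand, and Theorem 1 applies after this modification, provided the pairs involved are identifiable.

**The last observation.** Theorem 1 needs some restriction on where the outliers lie. Let $d=1$, assume (S$_q$), and corrupt only the last observation, to $y_N=N^5$.

Here $f'\ge-C$, so the Euler map is invertible for small $h$. Its backward orbit from $y_N$ has zero residual and lies within $CN^3$ of $Y$ in $\|\cdot\|$. Comparing it with $X^1$ gives $\|X^1-Y\|\le CN^3$ and $\|r^1\|\le CN^4$.

Solving (1) forward from $r_{-1}=0$ gives $\|r^n\|\le Cd_n/\tau$ with no bound on the states. The length argument of Lemma 2 then yields $\|X^n-Y\|\le CN^4$ for all $n$. Hence $x_N^n\ge N^5-CN^{9/2}$, and this outlier is never forgotten.

**Conclusion.** With its parameters confined to a compact set, BCD-prox has a tolerance to outliers that is set by the growth of the vector field. Within the class (S$_q$), $q>2$, the tolerance is $N^{(q-2)/(q-1)}$ up to a logarithm. It is exactly of this order for outliers of size $O(N^{1/(q-1)})$. We have not closed the gap between $\sqrt{\log N}$ and $\log N$ at $q=2$. The tolerance of multistep versions, and of forward Euler for dissipative fields, also remains open.
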